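# How Many Heads Does a Random Attention Layer Need? Sharp Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A random-feature attention layer freezes Gaussian query–key matrices and trains only its values. Fu, Guo, Bai and Mei proved that $M$ such heads approximate averages of smooth two-token functions in dimension $d$ with squared error $O((d^2+\log M)/M)$. We determine the optimal rate for their model, up to universal constants, for all $d$ and $M$ simultaneously. Under every input distribution the squared error is $O(M^{-1-3/(2d-2)})$, with no dimension factor beyond the complexity of the target. A refinement of this bound is matched by a lower bound for a single quadratic target, among layers whose value norms have the same order.

We also replace the factor $4^{\max(r,s)}$, which their complexity measure assigns to bidegree $(r,s)$, by $3^{|r-s|}$, up to polynomial factors. For learning with a Lipschitz loss from $n$ samples, $n^{1-3/(2d+1)}$ heads give excess risk $O(n^{-1/2})$, where the earlier bound asks for $d^2n$ heads. This exponent is optimal for the norm-constrained estimator.

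## 1 Introduction

Freezing the query and key matrices of an attention layer makes training convex and keeps the interaction between tokens. Fu, Guo, Bai and Mei [1] used this *random-feature attention* (RFA) model to study what one layer can learn. For a target of complexity $B$, their Theorems 1 and 2 give, with probability $1-\delta$,

$$
\text{squared error}=O\Big(\frac{B(d^2+\log M)}{\delta M}\Big),\qquad
\text{excess risk}=\widetilde O\Big(\sqrt{\frac Bn}+\sqrt{\frac{Bd^2}{\delta M}}\Big).\tag{1}
$$

Both bounds hold for every input distribution and every sequence length.

The proof of (1) treats the heads as a Monte Carlo sample from an infinitely wide layer. Such an average has squared error of order $1/M$, however carefully it is analyzed. A trained layer, however, can use some heads to cancel the sampling errors of others. We therefore ask:

> *How many frozen heads are needed for a given accuracy, when nothing is assumed about the inputs?*

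We prove the following.

- The squared error is at most of order $\psi_d(M)/M$, for an explicit function $\psi_d(M)\lesssim M^{-3/(2d-2)}$. The factor $d^2+\log M$ disappears, and the dependence on $1/\delta$ becomes polylogarithmic (Section 3.1).
- The measure $B$ can be replaced by smaller ones, which are finite on a Sobolev space and have no exponential penalty for terms of equal degree in the query and the key (Sections 3.1 and 3.3).
- Empirical risk minimization attains the rate $n^{-1/2}$, without logarithmic loss, with a sublinear number of heads (Section 3.2).
- The rate $\psi_d(M)/M$ is optimal for all $d$ and $M$. So are the size of the values and the exponent of $M$ in the excess risk (Section 4).

### 1.1 Related work

**Attention layers.** The closest work is [1], whose model, estimator and Hermite expansion of the kernel we use. Layers with trainable query and key matrices are studied in [15, 16]. Those results concern a different class of estimators.

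**Theory of random features.** For general Lipschitz losses and plain sampling, the standard theory asks for about $n$ or $n\log n$ features to reach the rate $n^{-1/2}$ [2, 3, 4]. Fewer features suffice for the square loss [5, 6], with sampling adapted to the input law [3, 4], or under further assumptions on the data [7]. We use none of these conditions.

Rates beyond Monte Carlo are known for ordinary ReLU features in fixed dimension. Liu, Mao and Xu [8] obtain the $L^2$ rate $M^{-1/2-3/(2D)}$ on domains in $\mathbb R^D$, with a logarithmic loss for random weights. He and Tian [9] remove this loss in a construction that also uses deterministic neurons. Related spectral rates appear in [3, 10]. Mao and Xu [11] prove a matching saturation theorem for well-separated weights, with unrestricted coefficients. These sharp rates refer to a fixed input measure and have dimension-dependent constants. Attention features live on a $(2d-2)$-dimensional submanifold of $\mathbb R^{(d+1)^2}$, and our bounds must be uniform over both $d$ and the input law.

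**Sources of the techniques.** Our recursive error correction adapts Krieg's multilevel Monte Carlo method [12], and the quantity that controls it is a leverage score in the sense of Bach [3]. The lower bound is motivated by the observation that the high-degree part of a feature acts as a ridge penalty [13]. It uses Dombrowski's identity for orthogonal polynomials (see [14]).

## 2 Preliminaries

**Random-feature attention.** Let $d\ge2$. The input consists of a query $x_0$ and keys $x_1,\dots,x_N$, all in $\mathbb S^{d-1}$. With $\tilde x=(x,1)$ and $\sigma(u)=\max(u,0)$, the model of [1] is

$$
f_V(x_{0:N})=\sum_{m=1}^M\frac1N\sum_{i=1}^N\sigma(\tilde x_0^\top W_m\tilde x_i)\,\langle v_m,\tilde x_i\rangle .
$$

The matrices $W_m$ have independent $\mathsf N(0,1/4)$ entries. The values $V=(v_m)$ range over

$$
\mathcal V_M(K)=\Big\{V:\ \sum_m\|v_m\|^2\le K/M\Big\}.
$$

This implies $\sum_m\|v_m\|\le\sqrt K$, so it is the constraint set of [1] with $K_1=\sqrt K$ and $K_2=K$.

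**Target functions.** Let $\nu$ be the uniform probability measure on $\mathcal Z=\mathbb S^{d-1}\times\mathbb S^{d-1}$. For $F:\mathcal Z\to\mathbb R$, the target is

$$
f_F(x_{0:N})=\frac1N\sum_{i=1}^NF(x_0,x_i).
$$

In [1], $F$ is assumed to have an expansion

$$
F(x_0,x_1)=\sum_{r,s\ge0}\langle x_0^{\otimes r}\otimes x_1^{\otimes s},\mathbf f_{rs}\rangle,\tag{2}
$$

and $B(F)$ is the infimum, over such expansions, of $\sum_{r,s}(k^{4.5}4^k\vee1)\|\mathbf f_{rs}\|^2$ with $k=r\vee s$.

**Complexity measures.** Let $G=2W$, a standard Gaussian vector of dimension $q=(d+1)^2$. For $z=(x_0,x_1)$, put $Z=\tilde x_0\tilde x_1^\top/2$, which has unit norm, and $\phi_G(z)=\sigma(\langle G,Z\rangle)$.

Let $P_{rs}$ project $L^2(\nu)$ onto spherical harmonics of degree $r$ in $x_0$ and degree $s$ in $x_1$. The kernel $\mathbb E[\phi_G(z)\phi_G(z')]$ acts on the range of $P_{rs}$ as a scalar $\mu_{rs}>0$, computed in Appendix A.2. Define

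$$
R(F)=\sum_{r,s}\frac{\|P_{rs}F\|^2}{\mu_{rs}},\qquad
S(F)=\sum_{r,s}(1+r\vee s)^9\,\frac{\|P_{rs}F\|^2}{\mu_{rs}}.
$$

Thus $R$ is the squared reproducing kernel Hilbert space (RKHS) norm. When it is finite, we take the continuous version of $F$.

**The rate function.** For integers $t\ge1$, let

$$
\mathcal N(t)=\binom{t+d-2}{d-1}^2,\qquad \Lambda(t)=t\,(1+t/d).
$$

Let $L_d(M)$ be the largest $t$ with $\mathcal N(t)\le M$, with $L_d(M)=1$ if $M<1$. Set

$$
\psi_d(M)=\Lambda(L_d(M))^{-3/2}.
$$

Appendix A.1 shows that $\psi_d(M)\lesssim M^{-3/(2d-2)}$ always, and that

$$
\psi_d(M)\asymp
\begin{cases}
1,& M\le d,\\[2pt]
\big(\log(ed/\log M)\big/\log M\big)^{3/2},& d\le M\le e^d,\\[2pt]
d^{-3/2}M^{-3/(2d-2)},& M\ge e^d.
\end{cases}\tag{3}
$$

**Additional notation.** The constants $c,C,C_0,\dots$ and those hidden in $\lesssim,\asymp$ are universal unless a subscript says otherwise. Norms of tensors are Frobenius norms. Unmarked norms and inner products of functions on $\mathcal Z$ are those of $L^2(\nu)$. We write $\Pi_t=\sum_{r,s<t}P_{rs}$, and $\iota=\log(2/\delta)$ for $\delta\in(0,1)$.

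## 3 Learning with fewer heads

### 3.1 Expressivity beyond the Monte Carlo rate

**Theorem 1 (Expressivity).** *Let $S(F)<\infty$ and $M\ge1$, and let $\mathsf P$ be any input distribution. With probability at least $1-\delta$ over the $W_m$, there is $V\in\mathcal V_M(CR(F))$ such that*

$$
\|f_F-f_V\|_{L^2(\mathsf P)}^2\ \lesssim\ S(F)\,\frac{\iota}{M}\,\psi_d\Big(\frac M\iota\Big)\ \lesssim\ S(F)\Big(\frac\iota M\Big)^{1+\frac3{2d-2}}.
$$

Appendix B.1 gives the proof. To compare it with (1), let $c_\ell$ be the squared $\ell$-th orthonormal Hermite coefficient of $\sigma$, and put

$$
\gamma_{rs}=\sum_{\ell\ge0}c_\ell\,4^{-\ell}\binom\ell r\binom\ell s.
$$

**Proposition 1 (Comparison of complexity measures).** *For every expansion (2),*

$$
R(F)\le\sum_{r,s}\frac{\|\mathbf f_{rs}\|^2}{\gamma_{rs}},\qquad
S(F)\le\sum_{r,s}(1+r\vee s)^9\frac{\|\mathbf f_{rs}\|^2}{\gamma_{rs}}.
$$

*Moreover, $\gamma_{rs}^{-1}\lesssim(1+r\vee s)^{7/2}\,3^{|r-s|}$. In particular, $R(F)\le S(F)\lesssim B(F)$.*

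Theorem 1 therefore implies Theorem 1 of [1], including its norm bounds, which now do not depend on $\delta$. We have not optimized the exponent $9$.

### 3.2 Generalization and the number of heads

Take $n$ independent samples $(x_{0:N},y)$ from an arbitrary distribution. Let the loss be $1$-Lipschitz in the prediction, with $\mathbb E|\mathrm{loss}(0,y)|<\infty$. Write $\mathcal L$ for the population risk and $\hat f$ for an empirical risk minimizer over $\mathcal V_M(K)$.

**Theorem 2 (Excess risk).** *Let $S(F)<\infty$, $K\ge CR(F)$ and $M\ge\iota$. With probability at least $1-\delta$ over the heads and the samples,*

$$
\mathcal L(\hat f)-\mathcal L(f_F)\ \lesssim\ \sqrt{\frac{K\iota}n}+\sqrt{S(F)\,\frac\iota M\,\psi_d\Big(\frac M\iota\Big)}.
$$

Appendix B.2 gives the proof. For fixed $\delta$, $K\asymp B(F)$ and

$$
M\asymp n^{1-3/(2d+1)},
$$

the excess risk is $O(\sqrt{B(F)/n})$, uniformly in $d$ and $N$. The bound (1) requires $M\asymp d^2n$ for this rate and loses logarithmic factors.

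### 3.3 Examples and comparison

The calculations are in Appendix B.3.

**Example 1 (Functions of one token).** For $F=\langle\beta,x_0\rangle^p$ or $\langle\beta,x_1\rangle^p$ with $\|\beta\|=1$, we have $S(F)\le\mathrm{Poly}(p)\,3^p$. The bound in [1] is $\mathrm{Poly}(p)\,4^p$.

**Example 2 (Functions of correlations).** For $F=\langle x_0,x_1\rangle^p$, we have $S(F)\le\mathrm{Poly}(p)\,d^p$ in place of $\mathrm{Poly}(p)(4d)^p$. For $F=\cos\langle x_0,x_1\rangle$, we have $\mathrm{Poly}(d)\,e^{2\sqrt d}$ in place of $\mathrm{Poly}(d)\,e^{4\sqrt d}$.

**Example 3 (Finite smoothness).** The measure $S(F)$ is finite exactly when $F$ belongs to the Sobolev space $H^{d+5}(\mathcal Z)$. Finiteness of $B(F)$ requires $F$ to be analytic.

## 4 Optimality of the bounds

### 4.1 Lower bounds for random-feature attention

Let $\mathsf P_0$ be the input law with $(x_0,x_1)\sim\nu$ and $x_1=\dots=x_N$. Let $F_\circ=x_{0,1}x_{0,2}$, the product of two coordinates of the query. It satisfies $S(F_\circ)\lesssim B(F_\circ)\lesssim1$.

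**Theorem 3 (Lower bounds).** *Let $d\ge2$ and $M,K\ge1$.*

*(a) There is an input distribution $\mathsf P$ such that, with probability at least $3/4$,*

$$
\inf_{V\in\mathcal V_M(K)}\|f_{F_\circ}-f_V\|^2_{L^2(\mathsf P)}\gtrsim K^{-3/2}\,\frac{\psi_d(M)}M.
$$

*If $M\ge d^2$, one may take $\mathsf P=\mathsf P_0$ and replace the right side by $\psi_d(KM)/M$.*

*(b) If $M\ge d^2$, then with probability at least $1/2$,*

$$
\inf_{V\in\mathcal V_M(K)}\|f_{F_\circ}-f_V\|_{L^1(\mathsf P_0)}\gtrsim_{d,K}\frac{M^{-\frac12-\frac3{4d-4}}}{\sqrt{\log M}}.
$$

*(c) Let $F=P_{rs}F\neq0$. With probability at least $3/4$, every $V$ with $\|f_F-f_V\|_{L^2(\mathsf P_0)}\le\frac12\|F\|$ has $\sum_m\|v_m\|^2\gtrsim R(F)/M$. For $F=\prod_{i\le r}x_{0,i}\prod_{j\le s}x_{1,j}$, with tensor $\mathbf f_{rs}$ symmetric in each group of indices, $R(F)\to\|\mathbf f_{rs}\|^2/\gamma_{rs}$ as $d\to\infty$.*

Appendix C gives the proof. Part (a) matches Theorem 1 when $K$ and $\delta$ are constants. By (3), the Monte Carlo rate is optimal while $M$ is polynomial in $d$, and can be beaten as soon as $M$ is superpolynomial in $d$.

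With absolute loss and noiseless labels, the error in (b) is the excess risk. So the exponent of $M$ in Theorem 2 is optimal. Part (c) shows that the value norms in Theorem 1 and the weights $\gamma_{rs}^{-1}$ in the bound on $R$ are sharp.

### 4.2 Overview of techniques

Half of the heads form a Monte Carlo average. The part of its error with degree at least $t$ has variance about $\Lambda(t)^{-3/2}/M$. The remaining part is a random polynomial, which has small RKHS norm when $\mathcal N(t)\ll M$. We approximate that polynomial with fresh heads and repeat. The choice $t\asymp L_d(M)$ gives the rate.

To allow every input law, we bound the variance at each point of $\mathcal Z$. The main difficulty is that the infinite-width coefficients of the target have no dimension-free uniform bound. We control their size near the kink of the ReLU by a Gaussian trace inequality, and build the first correction from a band-limited approximation of the ReLU.

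For the lower bound, we add to the target one high-degree function per head, chosen to cancel the correlation with that head. The result is a test function that correlates with the target and is almost orthogonal to every head.

## 5 Conclusion

At the value norms used in [1], the worst-case squared approximation error of RFA has order $\psi_d(M)/M$, for every dimension and number of heads. Our lower bounds do not cover unrestricted values, and the one for excess risk loses a factor $\sqrt{\log M}$ and is not uniform in $d$. It would also be useful to find the corresponding rates for softmax attention and for the identity-biased weights of [1].

## A Technical tools

### A.1 Basics on the rate function

**Lemma A.1.** *For integers $s,t,A\ge1$ and reals $K\ge1$, $M>0$:*

*(a) $\mathcal N(s)\mathcal N(t)\le\mathcal N(st)$, $\ t^2\le\mathcal N(t)\le t^{2d-2}$, and $\mathcal N(2)=d^2$.*

*(b) $\mathcal N(2At)\ge A^{\min(t,d)}\mathcal N(t)$.*

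*(c) $(t/d)^{2d-2}\le\mathcal N(t)\le\mathcal N(t+1)\le(e(1+2t/d))^{2d-2}$.*

*(d) $\Lambda(st)\le s^2\Lambda(t)$ and $\psi_d(M)\le64K^{3/2}\psi_d(KM)$.*

*Proof.* Write $\mathcal N(t)=\prod_{i=1}^{d-1}(1+(t-1)/i)^2$. Part (a) and the lower bound in (c) hold factor by factor. Replacing $t$ by $2At$ multiplies each factor with $i\le t$ by at least $A^2$, which gives (b). The upper bound in (c) follows from $\binom nk\le(en/k)^k$. The first claim in (d) is immediate. By (a), $L_d(KM)<\lceil\sqrt K\rceil(L_d(M)+1)\le4\sqrt K L_d(M)$, which gives the second. ∎

Let $L=L_d(M)$. Part (c) gives $M^{1/(d-1)}\lesssim(1+L/d)^2\le2\Lambda(L)$, so $\psi_d(M)\lesssim M^{-3/(2d-2)}$.

For (3), use $\log\mathcal N(t+1)\asymp t\log(e+d/t)$ for $1\le t\le3d$. If $M\le d$, then $L=1$. If $d\le M\le e^d$, then $L\le3d$ by (c), so $\Lambda(L)\asymp L$ and $\log M\asymp L\log(e+d/L)$. Inverting gives the second case. If $M\ge e^d$, the same estimate forces $L\gtrsim d$, and (c) gives $L\asymp dM^{1/(2d-2)}$.

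### A.2 Basics on Hermite polynomials and spherical harmonics

Let $\mathsf h_\ell$ be the orthonormal Hermite polynomials, and let $\hat g_\ell$ be the coefficients of a function $g$ in this basis. As computed in [1], $c_\ell=\hat\sigma_\ell^2$ satisfies $c_0=1/(2\pi)$, $c_1=1/4$, $c_\ell=0$ for odd $\ell\ge3$, and $c_\ell\asymp\ell^{-5/2}$ for even $\ell\ge2$. Also,

$$
\mathbb E\big[\mathsf h_\ell(\langle G,Z\rangle)\mathsf h_{\ell'}(\langle G,Z'\rangle)\big]
=\mathbf 1_{\ell=\ell'}\Big(\frac{1+\langle x_0,x_0'\rangle}2\Big)^\ell\Big(\frac{1+\langle x_1,x_1'\rangle}2\Big)^\ell.\tag{4}
$$

For the standard facts on spherical harmonics below, see [17]. Let $D_r$ be the dimension of the degree-$r$ harmonics on $\mathbb S^{d-1}$, and let $Q_r$ be the Gegenbauer polynomial with $Q_r(1)=1$. Put $\alpha=(d-1)/2$. Rodrigues' formula, $r$ integrations by parts and the beta integral give

$$
\Big(\frac{1+\tau}2\Big)^\ell=\sum_rD_r\beta_{\ell r}Q_r(\tau),\qquad
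\beta_{\ell r}=\prod_{i=0}^{\ell-1}\frac{\alpha+i}{2\alpha+i}\ \prod_{i=0}^{r-1}\frac{\ell-i}{\ell+2\alpha+i}.\tag{5}
$$

Write $g_G(z)=g(\langle G,Z\rangle)$. By (4), (5) and the Funk–Hecke formula, the degree-$\ell$ Hermite component of $G\mapsto\langle g_G,h\rangle$ has second moment

$$
\hat g_\ell^2\sum_{r,s}\beta_{\ell r}\beta_{\ell s}\|P_{rs}h\|^2.\tag{6}
$$

In particular $\mu_{rs}=\sum_\ell c_\ell\beta_{\ell r}\beta_{\ell s}$, which is symmetric and nonincreasing in each index.

For $\ell\ge r$, (5) gives

$$
\frac{\beta_{\ell+1,r}}{\beta_{\ell r}}=\frac{\ell+\alpha}{\ell+2\alpha-r(r+d-2)/(\ell+1)}.
$$

Since $r(r+d-2)\le2\alpha r^2$, it follows that

$$
\beta_{\ell+1,r}\ge\tfrac12\beta_{\ell r}\quad\text{for all }\ell,\qquad
\beta_{\ell+1,r}\le\frac{\ell+\alpha}{\ell+3\alpha/2}\,\beta_{\ell r}\quad\text{for }\ell\ge4r^2.\tag{7}
$$

If $R(F)<\infty$, its *representer* is $v_F(G)=\sum_{r,s}\mu_{rs}^{-1}\langle P_{rs}F,\phi_G\rangle$. The series converges in mean square, and

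$$
\mathbb Ev_F^2=R(F),\qquad F(z)=\mathbb E[v_F(G)\phi_G(z)].\tag{8}
$$

**Lemma A.2.** *There is an integer $C_0$ such that, for all $t\ge1$,*

$$
\mu_{tt}\ge\frac{t^{-3}}{\mathcal N(C_0t)},\qquad \mu_{C_0t,0}\le\frac{t^{-3}}{\mathcal N(t)}.
$$

*Proof.* **Step 1: the lower bound.** By Lemma A.1, it suffices to prove $\mu_{tt}\ge C^{-\min(t,d)}t^{-3}/\mathcal N(2t)$.

If $t\le d$, then (5) gives $\beta_{2t,t}\ge4^{-t}3^{-t}\big/\binom{t+d-1}t$. The single term $\ell=2t$ suffices.

If $t>d$, take $2t^2/d\le\ell\le4t^2/d$. Then (5) gives

$$
\beta_{\ell t}/\beta_{\ell0}\ge e^{-6t^2/\ell}\ge e^{-3d},\qquad
\beta_{\ell0}^{-1}\le2(1+\ell/\alpha)^\alpha\le2(17t^2/d^2)^\alpha.
$$

The $c_\ell$ in this range sum to at least $ct^{-3}$. Now apply Lemma A.1(c).

**Step 2: the upper bound.** Put $r=C_0t$, and suppose first that $t\le d$. The kernel has trace $1/2$ and $\sum_{j\le r}D_j\ge\mathcal N(r)^{1/2}$, so $\mu_{r0}\le\mathcal N(r)^{-1/2}$. The inequality $\binom{t+d-1}t^2\le4^t\binom{2t+d-1}{2t}$ gives $t^6\mathcal N(t)^2\le C^t\mathcal N(3t)$. By Lemma A.1(b), this is at most $\mathcal N(r)$ for large $C_0$.

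If $t>d$, then for $\ell\ge r$, (5) gives $\beta_{\ell0}\le(d/\ell)^\alpha$ and $\beta_{\ell r}/\beta_{\ell0}\le e^{-r^2/(3\ell)}$. Bound the exponential by $(6d\ell/r^2)^{d+2}$ for $\ell\le r^2$, and by $1$ otherwise. This yields

$$
\mu_{r0}\lesssim\sum_{\ell\ge r}\ell^{-5/2}(d/\ell)^{d-1}e^{-r^2/(3\ell)}\le C^dr^{-3}(d/r)^{2d-2}.
$$

Since $\mathcal N(t)\le(3et/d)^{2d-2}$, a large $C_0$ suffices. ∎

### A.3 Gaussian inequalities

For a function $w(G)$ with Hermite components $w_\ell$, let

$$
\|w\|_*^2=\sum_\ell(1+\ell)\,\mathbb Ew_\ell^2=\mathbb Ew^2+\mathbb E\|\nabla w\|^2.
$$

**Lemma A.3.** *Let $u=\langle G,Z\rangle$ with $\|Z\|=1$, and let $\varsigma^2=1+1/q$. For $\rho\in L^2(\mathbb R)$ and $\Phi\ge0$:*

*(a) $\mathbb E[u^2w^2]\lesssim\|w\|_*^2$.*

*(b) $\mathbb E[\rho(u)^2w^2]\lesssim\|\rho\|_{L^2(\mathbb R)}^2\|w\|_*^2$.*

*(c) $\mathbb E[(1+\|G\|^2/q)\Phi(G)]\lesssim\mathbb E\Phi(\varsigma G)$.*

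*Proof.* Rotate so that $u$ is a coordinate. Part (a) follows from $u\mathsf h_j=\sqrt{j+1}\,\mathsf h_{j+1}+\sqrt j\,\mathsf h_{j-1}$.

For (b), by density we may take $w$ to be a polynomial. Let $\varphi$ be the Gaussian density and $m(\tau)=\varphi(\tau)\mathbb E[w^2\mid u=\tau]$. Then

$$
\sup m\le\int|m'|\le2\mathbb E|w\,\partial_uw|+\mathbb E[|u|w^2]\lesssim\|w\|_*^2.
$$

For (c), the density of $\varsigma G$ relative to that of $G$ is $\varsigma^{-q}e^{\|G\|^2/(2q+2)}\gtrsim1+\|G\|^2/q$. ∎

We also use Gaussian hypercontractivity: a polynomial $w$ of degree at most $j$ satisfies $\mathbb Ew^4\le9^j(\mathbb Ew^2)^2$.

## B Proofs for Section 3

Let $\mathbb S$ be the sphere of radius $\sqrt q$ in $\mathbb R^q$. A function that is homogeneous of degree two has the same mean on $\mathbb S$ as under the Gaussian law. In particular, (8) also holds on $\mathbb S$ for polynomial $F$.

### B.1 Proof of Theorem 1

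The proof rests on three lemmas, proved in Appendix B.1.1.

**Lemma B.1 (Leverage).** *There is an integer $C_1$ such that $R(\Pi_t\phi_G)\le\mathcal N(C_1t)\|G\|^2/q$ for all $G$ and $t\ge1$.*

For $\Theta\in\mathbb S$, put $h_{\Theta,t}=\sum_{r,s<t}\mu_{rs}^{-1}P_{rs}\phi_\Theta$. For every $\zeta\in L^2(\nu)$, we then have

$$
v_{\Pi_t\zeta}(\Theta)=\langle\zeta,h_{\Theta,t}\rangle,\qquad
\mathbb E\langle\phi_G,h_{\Theta,t}\rangle^2=R(\Pi_t\phi_\Theta)\le\mathcal N(C_1t).\tag{9}
$$

**Lemma B.2 (Control variate).** *Let $k,t\ge1$ be integers, and let $F=\Pi_kF$ with $R(F)=1$. Then $\sup_z\mathbb E[v_F^2\phi_G(z)^2]\lesssim k^2$. Moreover, there is a measurable map $G\mapsto U_G\in\operatorname{range}\Pi_t$ such that, for all $z$ and $h$,*

$$
\mathbb E\big(v_F(G)\phi_G(z)-U_G(z)\big)^2\lesssim k^5\Lambda(t)^{-3/2},\tag{10}
$$

$$
\mathbb E\langle U_G,h\rangle^2\lesssim\mathcal N(C_1k)\,\mathbb E\langle\phi_G,h\rangle^2.\tag{11}
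$$

**Lemma B.3 (Recursive correction).** *Let $m$ be a power of two. Let $\zeta$ be a random polynomial of bounded degree, independent of $G_1,\dots,G_m$, with $\sup_{\Theta\in\mathbb S}\mathbb Ev_\zeta(\Theta)^2\le\epsilon^2$. There are random coefficients $a_l$ with*

$$
\sup_z\mathbb E\Big(\zeta(z)-\sum_{l=1}^ma_l\phi_{G_l}(z)\Big)^2\lesssim\epsilon^2\frac{\psi_d(m)}m,\qquad
\mathbb E\sum_{l=1}^ma_l^2\lesssim\frac{\epsilon^2}m.
$$

*Proof of Theorem 1.* We take $v_l=(0,\dots,0,a_l)$, so that $f_V=f_{\hat F}$ with $\hat F=\sum_la_l\phi_{G_l}$.

**Step 1: a bound in expectation.** Let $m$ be a power of two. We show that $2m$ heads achieve

$$
\sup_z\mathbb E(F(z)-\hat F(z))^2\lesssim S(F)\frac{\psi_d(m)}m,\qquad
\mathbb E\sum_la_l^2\lesssim\frac{R(F)}m.\tag{12}
$$

Write $F=\sum_{i\ge0}F_i$, where $F_0=\Pi_1F$ and $F_i=(\Pi_{2^i}-\Pi_{2^{i-1}})F$ for $i\ge1$. Put $R_i=R(F_i)$. Then $\sum_iR_i=R(F)$ and $\sum_i2^{9i}R_i\lesssim S(F)$.

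Give the first $m$ heads the coefficients $v_F(G_l)/m$. Their squares have expected sum $R(F)/m$. The error they leave is $\xi=\sum_i\xi_i$, where

$$
\xi_i=F_i-\frac1m\sum_{l\le m}v_{F_i}(G_l)\phi_{G_l}.
$$

By the first assertion of Lemma B.2, this series converges in mean square at each $z$.

Let $L=L_d(m)$ and $t_i=\lfloor L/(C_1^22^i(i+1))\rfloor$. If $t_i\ge1$, apply Lemma B.2, after scaling, to $F_i$ with $k=2^i$ and $t=t_i$. Call the resulting map $U^i$, and set

$$
\zeta_i=\mathbb EU^i_G-\frac1m\sum_{l\le m}U^i_{G_l}.
$$

If $t_i=0$, set $\zeta_i=0$. In both cases,

$$
\mathbb E(\xi_i(z)-\zeta_i(z))^2\lesssim2^{8i}(i+1)^3R_i\,\frac{\psi_d(m)}m.
$$

For $t_i\ge1$, this follows from (10) and $\Lambda(L)\lesssim4^i(i+1)^2\Lambda(t_i)$. For $t_i=0$, it follows from the first assertion of Lemma B.2 and $\Lambda(L)\lesssim4^i(i+1)^2$.

Put $\zeta=\sum_i\zeta_i$, which is a finite sum. The Minkowski and Cauchy–Schwarz inequalities give

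$$
\sup_z\mathbb E(\xi(z)-\zeta(z))^2\lesssim S(F)\frac{\psi_d(m)}m.
$$

When $t_i\ge1$, (9), (11) and Lemma A.1(a) give

$$
\mathbb Ev_{\zeta_i}(\Theta)^2\lesssim R_i\,\frac{\mathcal N(C_12^i)\,\mathcal N(C_1t_i)}m\le\frac{R_i}{(i+1)^2}.
$$

Hence $\sup_\Theta\mathbb Ev_\zeta(\Theta)^2\lesssim R(F)$. Approximating $\zeta$ with the other $m$ heads by Lemma B.3 proves (12).

**Step 2: high probability.** Let $J=\lceil8\iota\rceil$. If $M<2J$, take $V=0$. This suffices because $F(z)^2\le R(F)/2$ by (8), and $(\iota/M)\psi_d(M/\iota)\gtrsim1$.

Otherwise, form $J$ disjoint blocks of $2m$ heads, with $m$ the largest possible power of two. By Jensen's inequality over the keys, the first bound in (12) also bounds $\mathbb E\|f_F-f_{\hat F}\|^2_{L^2(\mathsf P)}$.

Call a block good if its squared error and its sum of squared coefficients are both at most eight times their expectations. Each block is good with probability at least $3/4$. By Hoeffding's inequality, at least $J/2$ blocks are good, except with probability $e^{-J/8}\le\delta/2$.

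Average the good blocks and give all other heads zero values. The error bound is preserved by convexity, and the squared coefficients sum to $O(R(F)/(Jm))$. Since $Jm\asymp M$ and $J\asymp\iota$, Lemma A.1(d) completes the proof. ∎

#### B.1.1 Proof of auxiliary lemmas

*Proof of Lemma B.1.* By homogeneity, assume $\|G\|=1$. On $\mathcal Z$, the function $u(z)=\langle G,Z\rangle$ satisfies $|u|\le1$, $|\nabla u|\le1$ and $|\Delta u|\le2d$.

For an integer $j\ge1$, let $T=e^{\Delta/j^2}$ be the heat operator. It is a Markov operator that preserves $\nu$, and $\|Tw-w\|_\infty\le j^{-2}\|\Delta w\|_\infty$. Applying this to $u$ and $u^2$ gives

$$
|Tu-u|\le2d/j^2,\qquad T(u^2)-(Tu)^2\lesssim d/j^2.
$$

Let $E=T\sigma(u)-\sigma(Tu)$. Since $\sigma$ is convex and $1$-Lipschitz, $0\le E\lesssim\sqrt d/j$. Also,

$$
\int E\,d\nu=\int(\sigma(u)-\sigma(Tu))\,d\nu\le2d/j^2.
$$

Thus $\|E\|^2\lesssim d^{3/2}j^{-3}$, and $\|\phi_G-T\phi_G\|^2\lesssim d^2j^{-3}$. The eigenvalues of $-\Delta$ outside the range of $\Pi_j$ are at least $j^2$, so

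$$
\|(I-\Pi_j)\phi_G\|^2\lesssim d^2j^{-3}.
$$

Split the degrees dyadically and apply Lemma A.2:

$$
R(\Pi_t\phi_G)\le\frac1{\mu_{00}}+\sum_{j=2^i<t}\frac{\|(I-\Pi_j)\phi_G\|^2}{\mu_{2j,2j}}
\lesssim d^2\sum_{j=2^i\le t}\mathcal N(2C_0j)\lesssim d^2\mathcal N(2C_0t).
$$

By Lemma A.1(a), a factor $Cd^2q$ is absorbed by multiplying the argument of $\mathcal N$ by a universal constant. ∎

Two further estimates are needed for the other lemmas. Recall that

$$
\sigma(u)=\frac u2+\frac1\pi\int_0^\infty\frac{1-\cos\omega u}{\omega^2}\,d\omega.
$$

For $\Omega\ge1$, split $\sigma=p^\Omega+\rho^\Omega$, where

$$
\rho^\Omega(u)=-\frac1\pi\int_\Omega^\infty\frac{\cos\omega u}{\omega^2}\,d\omega.
$$

Plancherel's theorem gives $\|\rho^\Omega\|^2_{L^2(\mathbb R)}\lesssim\Omega^{-3}$. A change of variables gives $p^\Omega(\varsigma u)=\varsigma p^{\varsigma\Omega}(u)$.

**Lemma B.4 (Band-limited ReLU).** *For every $h$, $\mathbb E\langle p_G^\Omega,h\rangle^2\le4\,\mathbb E\langle\phi_G,h\rangle^2$. For integers $2\le j\le\min(t/2,d)$ and every $z$,*

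$$
\mathbb E\big[(I-\Pi_t)p_G^\Omega(z)\big]^2\le2\Omega^{-3}\big(6\Omega^2/\Lambda(t)\big)^j.\tag{13}
$$

*For all $t\ge1$ and every $z$,*

$$
\mathbb E\big[(I-\Pi_t)\phi_G(z)\big]^2\lesssim\Lambda(t)^{-3/2}.\tag{14}
$$

*Proof.* Write $p=p^\Omega$. For even $\ell\ge2$, the $\ell$-th Hermite coefficient of $\cos\omega u$ is $(-1)^{\ell/2}\omega^\ell e^{-\omega^2/2}/\sqrt{\ell!}$. Its sign does not depend on $\omega$, so $|\hat p_\ell|\le|\hat\sigma_\ell|$. The odd coefficients of $p$ and $\sigma$ agree, and $|\hat p_0|\le\hat\sigma_0+1/\pi\le2\hat\sigma_0$. The first claim now follows from (6).

The left side of (13) does not depend on $z$, by invariance under separate rotations of $x_0$ and $x_1$. Integrate it over $\nu$. By (6) and $\sum_sD_s\beta_{\ell s}=1$, it is at most

$$
2\sum_\ell\hat p_\ell^2\sum_{r\ge t}D_r\beta_{\ell r}.
$$

The derivatives $Q_r^{(j)}(1)$ are nonnegative, and for $r\ge t$,

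$$
Q_r^{(j)}(1)=\prod_{i=0}^{j-1}\frac{(r-i)(r+d-2+i)}{d-1+2i}\ge\Big(\frac{\Lambda(t)}{12}\Big)^j.
$$

Differentiating (5) $j$ times at $\tau=1$ therefore gives

$$
\sum_{r\ge t}D_r\beta_{\ell r}\le\ell(\ell-1)\cdots(\ell-j+1)\,(6/\Lambda(t))^j.
$$

The Fourier transform of $p''$ is $\mathbf 1_{[-\Omega,\Omega]}$, so for standard Gaussian $u$,

$$
\sum_\ell\ell(\ell-1)\cdots(\ell-j+1)\,\hat p_\ell^2=\mathbb E\,p^{(j)}(u)^2\le\|p^{(j)}\|^2_{L^2(\mathbb R)}\le\Omega^{2j-3}.
$$

This proves (13).

The left side of (14) likewise equals $\mathbb E\|(I-\Pi_t)\phi_G\|^2$. It is at most $1/2$, which suffices for $t<4$. For $t\ge4$, use $\sigma=p^\Omega+\rho^\Omega$ and (13) with $\Omega^2=\Lambda(t)$ and $j=2$. ∎

**Lemma B.5 (Regularity of representers).** *Let $F=\Pi_kF$, $R(F)=1$ and $v=v_F$. Then*

$$
v(G)^2\le\mathcal N(C_1k)\|G\|^2/q,\qquad \|v\|_*^2\lesssim k^2.
$$

*If $16k^2\le j\le d$, the part $v_{>j}$ of Hermite degree above $j$ satisfies $\|v_{>j}\|_*^2\lesssim k^3(10/11)^j$.*

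*Proof.* Cauchy–Schwarz gives $v(G)^2\le R(\Pi_k\phi_G)$, so Lemma B.1 proves the first claim.

By (6), the sequence $(\mathbb Ev_\ell^2)_\ell$ is a convex combination of the sequences $(c_\ell b_\ell/\mu_{rs})_\ell$ with $r,s<k$, where $b_\ell=\beta_{\ell r}\beta_{\ell s}$. It suffices to treat one such sequence. By (7), $b_\ell$ is nonincreasing for $\ell\ge4k^2$. Summing over $4k^2\le\ell\le8k^2$ gives $b_{8k^2}\lesssim k^3\mu_{rs}$. Hence

$$
\sum_\ell(1+\ell)c_\ell b_\ell\le(1+8k^2)\mu_{rs}+Ck^{-1}b_{8k^2}\lesssim k^2\mu_{rs}.
$$

For $\ell\le d\le4\alpha$, the factor $(\ell+\alpha)/(\ell+3\alpha/2)$ in (7) is at most $10/11$. Therefore

$$
\sum_{\ell>j}(1+\ell)c_\ell b_\ell\lesssim b_j\le(10/11)^{2(j-8k^2)}b_{8k^2}\lesssim(10/11)^jk^3\mu_{rs}.\qquad∎
$$

*Proof of Lemma B.2.* Fix $z$, and write $v=v_F$ and $u=\langle G,Z\rangle$. Lemmas A.3(a) and B.5 give $\mathbb E[v^2u^2]\lesssim k^2$, which proves the first assertion.

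Let $C_2=\max(16,C_1^2)$ and $A=12C_2$. If $\Lambda(t)<Ak^2$, then $U=0$ works. Otherwise $t\ge4$, and we set

$$
\Omega^2=\frac{\Lambda(t)}{Ak^2},\qquad j=\min(\lfloor t/2\rfloor,d).
$$

**Step 1: truncation.** Let $\bar v=v$ if $j=d$, and $\bar v=v\mathbf 1_{\{|v|\le4^j\}}$ if $j<d$. In both cases, by Lemmas B.5 and A.1(a),

$$
\bar v^2\le(C_2k^2)^j(1+\|G\|^2/q).\tag{15}
$$

Suppose $j<d$. Then $\Lambda(t)\le9j$, so $j\ge16k^2$. At each point, one of $|v_{>j}|$ and $|v_{\le j}|$ is at least $|v|/2$. Hence

$$
(v-\bar v)^2\le4v_{>j}^2+16^{1-j}v_{\le j}^4.
$$

Cauchy–Schwarz and hypercontractivity give

$$
\mathbb E[u^2v_{\le j}^4]\le3^{2j+1}\,\mathbb E[u^2v_{\le j}^2]\,\mathbb Ev_{\le j}^2\lesssim9^jk^2.
$$

Together with Lemmas A.3(a) and B.5, this yields

$$
\mathbb E[(v-\bar v)^2u^2]\lesssim k^3(10/11)^j\lesssim k^3\Lambda(t)^{-3/2}.\tag{16}
$$

When $j=d$, the left side of (16) is zero.

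**Step 2: proof of (10).** Define $U_G=\bar v(G)\,\Pi_tp_G^\Omega$. Then

$$
v\phi_G(z)-U_G(z)=(v-\bar v)\sigma(u)+\bar v\rho^\Omega(u)+\bar v\,(I-\Pi_t)p_G^\Omega(z).
$$

The first term is controlled by (16). By Lemmas A.3(b) and B.5, the second has mean square $O(k^2\Omega^{-3})$. For the third, use (15), Lemma A.3(c), and (13) with $\varsigma\Omega$ in place of $\Omega$. Its mean square is at most

$$
C(C_2k^2)^j\,\Omega^{-3}\big(12\Omega^2/\Lambda(t)\big)^j=C\Omega^{-3}.
$$

Since $k^2\Omega^{-3}\asymp k^5\Lambda(t)^{-3/2}$, (10) follows.

**Step 3: proof of (11).** Lemmas B.5, A.3(c) and B.4 give

$$
\mathbb E\langle U_G,h\rangle^2
\lesssim\mathcal N(C_1k)\,\mathbb E\langle p_G^{\varsigma\Omega},\Pi_th\rangle^2
\lesssim\mathcal N(C_1k)\,\mathbb E\langle\phi_G,\Pi_th\rangle^2.
$$

By (6), removing $\Pi_t$ can only increase the last expression. ∎

*Proof of Lemma B.3.* We construct coefficients for the heads $\Theta_l=\sqrt q\,G_l/\|G_l\|$. Passing back to $G_l$ multiplies $a_l$ by the independent factor $\sqrt q/\|G_l\|$, whose second moment is $q/(q-2)\le2$.

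We prove by induction on $m$ that the root mean square error at each $z$ is at most $C_3\epsilon\sqrt{\psi_d(m)/m}$, and that $\mathbb E\sum_la_l^2\le3\epsilon^2/m$. Put $t=\lfloor L_d(m)/(64C_1)\rfloor$.

If $t=0$, then $\psi_d(m)\gtrsim1$, and the coefficients $a_l=v_\zeta(\Theta_l)/m$ suffice. This includes $m=1$.

If $t\ge1$, put $a_l=2v_\zeta(\Theta_l)/m$ for $l\le m/2$, and let $\xi=\zeta-\sum_{l\le m/2}a_l\phi_{\Theta_l}$. Given $\zeta$, this is a centered average of independent terms. The hypothesis on $v_\zeta$, with (14) and (9), gives

$$
\mathbb E[(I-\Pi_t)\xi(z)]^2\lesssim\frac{\epsilon^2}m\Lambda(t)^{-3/2}\lesssim\epsilon^2\frac{\psi_d(m)}m,
$$

$$
\mathbb Ev_{\Pi_t\xi}(\Theta)^2\le\frac{2\epsilon^2}m\,\mathcal N(C_1t)\le\frac{2\epsilon^2}{64^2}.
$$

Apply the induction hypothesis to $\Pi_t\xi$ and the remaining $m/2$ heads. By Lemma A.1(d), this adds at most $\frac12C_3\epsilon\sqrt{\psi_d(m)/m}$ to the error, so the error bound holds for a large universal $C_3$. The expected sum of squared coefficients is at most $(2+12/64^2)\epsilon^2/m\le3\epsilon^2/m$. ∎

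### B.2 Proof of Theorem 2

Let $\hat{\mathcal L}$ be the empirical risk, and put

$$
\Gamma=\sup_{V\in\mathcal V_M(K)}\big|(\mathcal L-\hat{\mathcal L})(f_V)-(\mathcal L-\hat{\mathcal L})(0)\big|.
$$

The proof of Theorem 1 supplies a feasible $V$, except with probability $\delta/2$. For this $V$,

$$
\mathcal L(\hat f)-\mathcal L(f_F)\le2\Gamma+\|f_V-f_F\|_{L^2(\mathsf P)}.
$$

It remains to bound $\Gamma$. Write $f_V=\langle\sqrt MV,\Phi\rangle$, where

$$
\Phi(x_{0:N})=\frac1{\sqrt M}\Big(\frac1N\sum_{i=1}^N\phi_{G_m}(x_0,x_i)\,\tilde x_i\Big)_{m\le M}.
$$

For a fixed input, $\|\Phi\|$ is a $\sqrt{2/M}$-Lipschitz function of $(G_m)_m$ with second moment at most $1$. Let $p=\max(2,\iota)\le2M$. Gaussian concentration gives $(\mathbb E\|\Phi\|^p)^{1/p}\le1+C\sqrt{p/M}\lesssim1$.

Let $\Phi_j$ be the feature vector of sample $j$, and let $\varepsilon_j$ be independent signs. Conditionally on the heads, apply symmetrization and the contraction principle for convex moments [18, Theorem 4.12]. Then apply Khintchine's inequality in Hilbert space and Minkowski's inequality:

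$$
(\mathbb E\Gamma^p)^{1/p}
\le\frac{4\sqrt K}n\Big(\mathbb E\Big\|\sum_j\varepsilon_j\Phi_j\Big\|^p\Big)^{1/p}
\lesssim\frac{\sqrt{Kp}}n\Big(\sum_j(\mathbb E\|\Phi_j\|^p)^{2/p}\Big)^{1/2}
\lesssim\sqrt{\frac{Kp}n}.
$$

By Markov's inequality, $\Gamma\lesssim\sqrt{K\iota/n}$, except with probability $e^{-p}\le\delta/2$. ∎

### B.3 Proof of Proposition 1 and the examples

By (4), the kernel equals $\sum_{r,s}\gamma_{rs}\langle x_0,x_0'\rangle^r\langle x_1,x_1'\rangle^s$. It thus has the feature map $(\sqrt{\gamma_{rs}}\,x_0^{\otimes r}\otimes x_1^{\otimes s})_{r,s}$. The RKHS norm is the least norm of a coefficient vector for any feature map, which gives the bound on $R$.

The projection $I-\Pi_k$ annihilates the terms of (2) with $r\vee s<k$, and does not increase $R$. Therefore

$$
R((I-\Pi_k)F)\le\sum_{r\vee s\ge k}\|\mathbf f_{rs}\|^2/\gamma_{rs}.
$$

Multiply by $(k+1)^9-k^9$ and sum over $k\ge0$ to obtain the bound on $S$.

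To bound $\gamma_{rs}$, let $r=s+m$ with $m\ge0$. Vandermonde's identity gives $\binom{2s+j}r\binom{2s+j}s\ge\binom{2s}s^2\binom jm$, so

$$
\gamma_{rs}\gtrsim\frac1{1+s}\sum_{j\ge m}c_{2s+j}\,4^{-j}\binom jm.
$$

The numbers $\frac34\,3^m4^{-j}\binom jm$ form a probability distribution in $j$ with mean $(4m+1)/3$. At least half of its mass lies on $j\le3m+1$, and each weight is at least a quarter of the preceding one. So the even $j\le3m+2$ carry mass at least $1/16$. For these $j$, $c_{2s+j}\gtrsim(1+r)^{-5/2}$. This proves the bound on $\gamma_{rs}^{-1}$. Finally, $(1+k)^{25/2}3^k\lesssim k^{4.5}4^k\vee1$ gives $S\lesssim B$. ∎

Example 1 follows directly. Example 2 uses $\|I_d^{\otimes p}\|^2=d^p$ and

$$
\sum_{p\ge0}(1+p)^{25/2}\frac{d^p}{(p!)^2}\le\mathrm{Poly}(d)\,e^{2\sqrt d}.
$$

For Example 3, Lemma A.2 and monotonicity give $\mu_{rs}\asymp_d(1+r\vee s)^{-2d-1}$.

## C Proofs for Section 4

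### C.1 Auxiliary results for the proof of Theorem 3

The lower bounds must allow all coordinates of the values. Define $T_G:\mathbb R^{d+1}\to L^2(\nu)$ by $T_Gv=\phi_G\cdot\langle v,\tilde x_1\rangle$. Under $\mathsf P_0$, the model is $\hat F=\sum_mT_{G_m}v_m$.

**Lemma C.1.** *The operator $\mathbb E[T_GT_G^*]$ acts on the range of $P_{rs}$ as a scalar at most $C\mu_{rs}$.*

*Proof.* Its kernel is $(1+\langle x_1,x_1'\rangle)\,\mathbb E[\phi_G(z)\phi_G(z')]$, so the scalar is $2\sum_\ell c_\ell\beta_{\ell r}\beta_{\ell+1,s}$. Let $\ell'$ be the least even integer above $\ell$. Then $c_\ell\lesssim c_{\ell'}$, and (7) gives $\beta_{\ell r}\beta_{\ell+1,s}\le8\beta_{\ell'r}\beta_{\ell's}$. The map $\ell\mapsto\ell'$ is two-to-one. ∎

The next lemma says that a ReLU with a quadratic component also has a substantial high-degree component. On $L^2(\mathbb S^{d-1})$, let $P_2$ project onto degree $2$, and let $H_t$ project onto degrees $t,\dots,3t+3$.

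**Lemma C.2.** *Let $f(x)=\sigma(\langle\theta,x\rangle-b)$, where $\|\theta\|=1$ and $|b|<1$. For $t\ge3$,*

$$
\|H_tf\|^2\gtrsim\frac{\Lambda(t)^{-3/2}}{1+\sqrt d\,|b|}\,\|P_2f\|^2>0.
$$

*Proof.* **Step 1: the coefficients of $f$.** Let $w(\tau)\propto(1-\tau^2)^{\alpha-1}$ be the density of $\langle\theta,x\rangle$, and let $p_r$ be its orthonormal polynomials. Applying the Gegenbauer equation twice gives

$$
\big((1-\tau^2)^2w\,p_r''\big)''=\lambda_rw\,p_r,\qquad \lambda_r=r(r-1)(r+d-2)(r+d-1).
$$

For $r\ge2$, integration by parts shows that the coefficient of $p_r$ in $f$ is

$$
f_r=(1-b^2)^2w(b)\,p_r''(b)/\lambda_r,
$$

and that $\int(1-\tau^2)^2w\,p_r''p_s''=\lambda_r\mathbf 1_{r=s}$. In particular $f_2\ne0$. Let $\pi_n$ be the value at $b$ of the $n$-th orthonormal polynomial for the probability density proportional to $(1-\tau^2)^2w$. Then

$$
f_r^2/f_2^2=\pi_{r-2}^2\,\lambda_2/\lambda_r\ge\pi_{r-2}^2/\Lambda(r)^2.\tag{17}
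$$

**Step 2: consecutive values cannot both be small.** The three-term recurrence is $b\pi_n=\kappa_{n+1}\pi_{n+1}+\kappa_n\pi_{n-1}$, with

$$
\kappa_n^2=\frac14\Big(1-\frac{d(d+2)}{(2n+d)(2n+d+2)}\Big)\asymp\frac n{n+d}.
$$

Both $\kappa_n^2$ and $\kappa_n$ are increasing and concave in $n$. Induction on $n$ gives Dombrowski's identity:

$$
\Sigma_n:=\sum_{i=0}^n(\kappa_{i+1}^2-\kappa_i^2)\pi_i^2
=\kappa_{n+1}^2(\pi_n^2+\pi_{n+1}^2)-b\kappa_{n+1}\pi_n\pi_{n+1}.
$$

With $\eta=|b|/2$, it implies

$$
\pi_n^2+\pi_{n+1}^2\ge\frac{\Sigma_n}{\kappa_{n+1}(\kappa_{n+1}+\eta)}.\tag{18}
$$

By concavity, both $\kappa_{n+1}^2-\kappa_n^2$ and $\kappa_{n+2}^2-\kappa_{n+1}^2$ are at least $\kappa_{n+1}(\kappa_{n+3}-\kappa_{n+1})$. Using (18) and $\Sigma_n\ge\Sigma_{n-1}$, we obtain

$$
\Sigma_{n+1}-\Sigma_{n-1}\ge\Sigma_{n-1}\,\frac{\kappa_{n+3}-\kappa_{n+1}}{\kappa_{n+1}+\eta}.
$$

Thus $\Sigma_n/(\kappa_{n+2}+\eta)$ is nondecreasing along even $n$. Since $\Sigma_0=\kappa_1^2$, (18) gives, for even $n\in[t,3t]$,

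$$
\pi_n^2+\pi_{n+1}^2\ge\frac{\kappa_1^2}{\kappa_{n+1}(\kappa_2+\eta)}\gtrsim\frac{\sqrt{\Lambda(t)}}{t\,(1+\sqrt d\,|b|)}.
$$

There are at least $t$ such $n$. Sum over them and apply (17). ∎

### C.2 Proof of Theorem 3

**Part (a).** First assume $M\ge d^2/4$ and use $\mathsf P_0$. We have $\|F_\circ\|^2=1/(d(d+2))$. Let $Y=F_\circ/\|F_\circ\|$, which is a degree-two harmonic in $x_0$. For a large integer constant $A$, set $t=C_0A(L_d(KM)+1)$. Lemmas A.2 and A.1(a) give

$$
\mu_{t0}\,\Lambda(t)^{3/2}\le\frac C{A^2KM},\tag{19}
$$

with $C$ independent of $A$.

Fix $x_1$. Since $G\tilde x_1$ is an isotropic Gaussian vector, $\phi_G(\cdot,x_1)$ is almost surely a positive multiple of $f=\sigma(\langle\theta,\cdot\rangle-b)$. Here $\theta$ is uniform and independent of $b$, and $\mathbb E[b^2/(1+b^2)]=1/(d+1)$. Define

$$
\chi_G(\cdot,x_1)=\frac{\langle Y,f\rangle}{\|H_tf\|^2}\,H_tf\quad\text{if }|b|<1,
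$$

and $\chi_G(\cdot,x_1)=0$ otherwise. The inner products here are over $x_0$.

If $|b|\ge1$, then $f$ is affine and $\langle Y,f\rangle=0$. So $Y-\chi_G$ is orthogonal to $\phi_G$ for every $x_1$, which gives

$$
T_G^*(Y-\chi_G)=0.\tag{20}
$$

By the Funk–Hecke formula, $\langle Y,f\rangle=f_2Y(\theta)/\sqrt{D_2}$. For fixed $b$ and $x_0$, the function $\theta\mapsto H_tf(x_0)$ has no component of degree two. Averaging over $\theta$ therefore gives $\mathbb E\chi_G=0$. Since $D_2\asymp d^2$ and $\mathbb E[\sqrt d\,|b|\mathbf 1_{|b|<1}]\le\sqrt2$, Lemma C.2 gives

$$
\mathbb E\|\chi_G\|^2\lesssim\Lambda(t)^{3/2}/d^2.
$$

Take the test function $g=Y-\sum_m\chi_{G_m}$. It satisfies

$$
\langle g,F_\circ\rangle=\|F_\circ\|,\qquad
\mathbb E\|g\|^2=1+M\,\mathbb E\|\chi_G\|^2\lesssim M\Lambda(t)^{3/2}/d^2.
$$

By (20), $T_{G_m}^*g=-\sum_{l\ne m}T_{G_m}^*\chi_{G_l}$. Given $G_m$, these terms are independent and centered. Each $\chi_{G_l}$ contains only degrees at least $t$ in $x_0$. So Lemma C.1 and (19) give

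$$
\mathbb E\sum_m\|T_{G_m}^*g\|^2\le CM^2\mu_{t0}\,\mathbb E\|\chi_G\|^2\le\frac{CM}{A^2Kd^2}.
$$

Fix $A$ large enough. By Markov's inequality, with probability at least $7/8$, every $V\in\mathcal V_M(K)$ satisfies

$$
\langle g,F_\circ-\hat F\rangle\ge\|F_\circ\|-\Big(\frac KM\sum_m\|T_{G_m}^*g\|^2\Big)^{1/2}\ge\frac12\|F_\circ\|.\tag{21}
$$

With probability at least $7/8$, we also have $\|g\|^2\lesssim M\Lambda(t)^{3/2}/d^2$. On both events,

$$
\|F_\circ-\hat F\|^2\ge\frac{\|F_\circ\|^2}{4\|g\|^2}\gtrsim\frac{\Lambda(t)^{-3/2}}M\gtrsim\frac{\psi_d(KM)}M\gtrsim K^{-3/2}\frac{\psi_d(M)}M.
$$

If $M<d^2/4$, restrict all tokens to the first $d'=\max(2,\lfloor\sqrt M\rfloor)$ coordinates. The model becomes the RFA model in dimension $d'$, with values of no larger norm. We have $d'^2/4\le M<4d'^2$, so the preceding argument applies, and $\psi_{d'}(M)\asymp1\ge\psi_d(M)$.

**Part (b).** In this part, constants may depend on $d$ and $K$. With $t$ and $g$ as above, $t\asymp M^{1/(2d-2)}$.

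By Lemma C.2, $|\langle Y,f\rangle|/\|H_tf\|\lesssim t^{3/2}$. The function $H_tf/\|H_tf\|$ is a polynomial of unit norm and degree $O(t)$, so it is bounded by $Ct^{(d-1)/2}\lesssim M^{1/4}$. Since $\theta$ is uniform, its second moment at each point is $1$. Hence, for every $z$,

$$
|\chi_G(z)|\lesssim t^{3/2}M^{1/4},\qquad \mathbb E\chi_G(z)^2\lesssim t^3.
$$

Let $p=4+\log M$. Bernstein's inequality gives

$$
(\mathbb E|g(z)|^p)^{1/p}\lesssim t^{3/2}\big(\sqrt{pM}+pM^{1/4}\big)\lesssim\sqrt{pMt^3}.
$$

Also, $\|\hat F\|^2\le(2K/M)\sum_m\|\phi_{G_m}\|^2$ for all $V\in\mathcal V_M(K)$. So with probability at least $1/2$, (21) holds, $\|g\|_{L^p(\nu)}\lesssim\sqrt{pMt^3}$, and $\|F_\circ-\hat F\|\lesssim1$ for all such $V$. Hölder's inequality and interpolation then give

$$
1\lesssim\|g\|_{L^p(\nu)}\,\|F_\circ-\hat F\|_{L^1(\nu)}^{1-2/p}\,\|F_\circ-\hat F\|^{2/p}.
$$

Since $(pMt^3)^{1/(p-2)}\lesssim1$, we conclude that $\|F_\circ-\hat F\|_{L^1(\nu)}\gtrsim(pMt^3)^{-1/2}$, which is the stated bound.

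**Part (c).** By Lemma C.1 and Markov's inequality, $\sum_m\|T_{G_m}^*F\|^2\lesssim M\mu_{rs}\|F\|^2$ with probability at least $3/4$. If $\|F-\hat F\|\le\frac12\|F\|$, then

$$
\frac12\|F\|^2\le\langle F,\hat F\rangle\lesssim\Big(M\mu_{rs}\|F\|^2\sum_m\|v_m\|^2\Big)^{1/2}.
$$

This is the first claim, because $R(F)=\|F\|^2/\mu_{rs}$.

The stated monomial is harmonic in each token. It has $\|\mathbf f_{rs}\|^2=1/(r!s!)$ and $d^{r+s}\|F\|^2\to1$. By (5), $d^r\beta_{\ell r}\to2^{-\ell}r!\binom\ell r$ for each $\ell$. By (5) and (7), $d^r\beta_{\ell r}$ is bounded uniformly in $d$ and $\ell$. Since $\sum_\ell c_\ell<\infty$, dominated convergence gives $d^{r+s}\mu_{rs}\to r!s!\,\gamma_{rs}$. Therefore $R(F)\to\|\mathbf f_{rs}\|^2/\gamma_{rs}$. ∎
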